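# A Short Proof of Global and Superlinear Convergence of the Sparse Direct Broyden Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the global and q-superlinear convergence theorem of Cao and Han for the sparse direct Broyden method with a nonmonotone line search. The Jacobian is assumed to be Lipschitz continuous and nonsingular on a bounded level set, and the initial matrix is assumed to have the prescribed sparsity pattern. We first show that the total length of the steps is bounded by a constant plus half of itself, and hence is finite. A single estimate at the last rejected trial point then gives unit steps, convergence to a solution and the superlinear rate. The solution is unique in its connected component of the level set. Two examples show that neither this qualification of uniqueness nor the condition on the initial matrix can be omitted.

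**Keywords:** sparse nonlinear equations; direct Broyden method; nonmonotone line search; finite length; superlinear convergence

**MSC:** 65H10; 65K05; 90C53

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. A quasi-Newton method for the system

$$F(x)=0 \tag{1}$$

takes steps $s_k=x_{k+1}-x_k=\alpha_kd_k$, where $B_kd_k=-F(x_k)$, the matrix $B_k$ approximates the Jacobian, and $\alpha_k$ comes from a line search. Broyden's update [1] and Schubert's sparse version of it [2] fit $B_{k+1}s_k$ to the difference $F(x_{k+1})-F(x_k)$. The sparse direct Broyden update of Cao and Han [3] fits it to $F'(x_{k+1})s_k$.

The local theory of such updates goes back to Broyden, Dennis and Moré [4] and, in the sparse case, to Marwil [5]. Global convergence is harder, because $\|F\|$ may increase along $d_k$. Griewank [6] obtained it with a derivative-free line search, and Li and Fukushima [7] with a nonmonotone backtracking rule. Results of the latter type were proved for Schubert's method by Cao [8], and for multipoint secant methods by Burdakov and Kamandi [9].

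The main theorem of Cao and Han [3, Theorem 4, together with Theorems 2 and 3] is the corresponding result for the sparse direct Broyden method. Its proof follows the scheme of [7] and has four stages. First, the errors $\delta_k$ of $B_k$ along the steps are shown to tend to zero in Cesàro mean. Second, convergence to a solution is obtained from subsequences and a case analysis of the step lengths. Third, the unit step is shown to be accepted at late iterations with small $\delta_k$. Finally, a count of these iterations gives an r-linear rate, hence $\sum\|s_k\|<\infty$, and hence $\delta_k\to0$.

The purpose of this paper is to prove $\sum\|s_k\|<\infty$ directly, before anything is known about the limit. The argument has three parts:

(a) each $\|s_k\|$ is bounded, up to a constant factor, by the decrease of $\|F\|$ plus $\delta_k\|s_k\|$;

(b) the $\ell^2$ norm of $(\delta_k)$ is at most an affine function of the length of the path, so the Cauchy–Schwarz inequality bounds that length by a constant plus half of itself;

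(c) once the length is finite, one inequality shows that backtracking stops and that the residuals decrease superlinearly.

No averaging, subsequences, counting of iterations or intermediate linear rate is needed.

Several ingredients are known, and we reprove them. Lemma 1 is a form of the Frobenius norm estimate used in [3–5,7], and Lemma 2 is from [7]. The last step adapts the argument of Dennis and Moré [10]. Bounding a step by a telescoping term plus a term that can be absorbed is familiar from finite length proofs for descent methods, such as [11]. The contribution here is the combination of (a) and (b) in Lemma 3, which we have not found in the literature, and the short ending that it permits.

We work under the assumptions of [3], with two corrections to the printed statement. The matrix $B_0$ must have the sparsity pattern, as the proofs in [3] tacitly assume. Also, the solution is in general unique only within its connected component of the level set. Without these corrections the statement is false.

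Section 2 describes the update and estimates its errors. Section 3 states the algorithm and proves the convergence theorem. Section 4 gives the two counterexamples, and Section 5 concludes.

## 2. The Sparse Update and an Error Estimate

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. For each $i$, fix a coordinate subspace $V_i\subseteq\mathbb R^n$ that contains the $i$th row of $F'(x)$ for all $x$. (In [3] it is the smallest such subspace.) Let $V$ be the space of matrices whose $i$th row lies in $V_i$ for every $i$. Let $s(i)_k$ be the orthogonal projection of $s_k$ onto $V_i$, and put $J_k=F'(x_k)\in V$.

The sparse direct Broyden update is

$$B_{k+1}=B_k+\sum_{i=1}^n\theta_k^i\,\big(\|s(i)_k\|^2\big)^+\,\big(e_i^T(J_{k+1}-B_k)s_k\big)\,e_i\,s(i)_k^T, \tag{2}$$

where $a^+=1/a$ for $a\ne0$ and $0^+=0$. The basic update has $\theta_k^i=1$. As in [3, Remark 1] (see also [12]), we allow any factors with $|\theta_k^i-1|\le\hat\theta$, where $\hat\theta\in(0,1)$ is fixed, so that singular matrices can be avoided. For $s_k\neq0$, set

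$$\delta_k=\frac{\|(J_{k+1}-B_k)s_k\|}{\|s_k\|},\qquad a_k=\|B_k-J_k\|_F,\qquad \kappa=\sqrt{1-\hat\theta^2}.$$

**Lemma 1.** *Suppose that $B_0\in V$ and that all steps are nonzero. Then, for $0\le p<q$,*

$$\kappa\Big(\sum_{k=p}^{q-1}\delta_k^2\Big)^{1/2}\le a_p+\sum_{k=p}^{q-1}\|J_{k+1}-J_k\|_F. \tag{3}$$

**Proof.** By (2), every $B_k$ lies in $V$. Let $u\in V_i$ be the $i$th row of $B_k-J_{k+1}$, and write $w=s(i)_k$ and $\theta=\theta_k^i$. Since $u^Ts_k=u^Tw$, the $i$th row of $B_{k+1}-J_{k+1}$ is $u-\theta(\|w\|^2)^+(u^Tw)w$. Its squared norm is

$$\|u\|^2-\theta(2-\theta)(\|w\|^2)^+(u^Tw)^2\le\|u\|^2-\kappa^2\frac{(u^Ts_k)^2}{\|s_k\|^2}.$$

Put $b_k=\|J_{k+1}-J_k\|_F$. Adding over the rows gives

$$a_{k+1}^2+\kappa^2\delta_k^2\le\|B_k-J_{k+1}\|_F^2\le(a_k+b_k)^2.$$

Hence $A_k=\big(a_k^2+\kappa^2\sum_{j=p}^{k-1}\delta_j^2\big)^{1/2}$ satisfies $A_{k+1}^2\le A_k^2+2a_kb_k+b_k^2\le(A_k+b_k)^2$. Thus $A_q\le a_p+\sum_{k=p}^{q-1}b_k$, which implies (3). □

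## 3. Algorithm and Global Convergence

The following is the method of [3] with stopping tolerance zero. We write $f_k=\|F(x_k)\|$.

**Algorithm 1** (Sparse direct Broyden method)

**Step 0.** Choose $\sigma_1,\sigma_2>0$, $\rho,r\in(0,1)$, and numbers $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. Choose $x_0\in\mathbb R^n$ and a nonsingular $B_0\in V$. Set $k=0$.

**Step 1.** If $f_k=0$, stop. Otherwise solve $B_kd_k=-F(x_k)$.

**Step 2.** Take $\alpha_k=1$ if

$$\|F(x_k+d_k)\|+\sigma_1\|d_k\|^2\le\rho f_k. \tag{4}$$

Otherwise let $\alpha_k$ be the first $t$ in the list $1,r,r^2,\dots$ for which

$$\|F(x_k+td_k)\|+\sigma_2\|td_k\|^2\le(1+\eta_k)f_k. \tag{5}$$

**Step 3.** Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$. Obtain a nonsingular $B_{k+1}$ from (2), increase $k$ by one, and return to Step 1.

**Remark 1.** The algorithm is well defined. Test (5) holds for small $t$ because $\eta_kf_k>0$. If the rows in (2) are changed one at a time, the determinant at each stage is affine in $\theta_k^i$ and nonzero at $\theta_k^i=0$, so at most one value must be avoided. The results below hold for every admissible choice of the factors. In particular, they hold for the basic update whenever its matrices are nonsingular.

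If the algorithm stops, it has found a solution. We therefore assume that it does not, so that $f_k>0$ and $s_k\ne0$ for all $k$. The hypotheses on $F$ are those of [3].

**Assumption 1.** *The map $F$ is continuously differentiable, and:*

*(i) the level set $\Omega=\{x:\|F(x)\|\le e^\eta f_0\}$ is bounded;*

*(ii) there is $L>0$ with $\|F'(x)-F'(y)\|_F\le L\|x-y\|$ for all $x,y\in\Omega$;*

*(iii) $F'(x)$ is nonsingular for all $x\in\Omega$.*

The set $\Omega$ is compact, so there is $m>0$ with $\|F'(x)v\|\ge m\|v\|$ for all $x\in\Omega$ and $v\in\mathbb R^n$. We do not assume that $\Omega$ is convex.

**Lemma 2.** *All iterates of Algorithm 1 lie in $\Omega$, and $\sum_k\|s_k\|^2<\infty$.*

**Proof.** Either test gives $f_{k+1}+\min\{\sigma_1,\sigma_2\}\|s_k\|^2\le(1+\eta_k)f_k$. Hence $f_k\le f_0\prod_j(1+\eta_j)\le e^\eta f_0$. Summing the first inequality gives $\min\{\sigma_1,\sigma_2\}\sum_k\|s_k\|^2\le f_0+\eta e^\eta f_0$. □

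We next record two consequences of the equation for $d_k$, under Assumption 1. Put

$$t_k=\min\{1,\alpha_k/r\},\qquad \omega_k=\max_{0\le t\le t_k}\|F'(x_k+td_k)-J_{k+1}\|.$$

If $\alpha_k<1$, then $t_k$ is the last step length rejected by (5). The segment from $x_k$ to $x_k+t_kd_k$ contains $x_{k+1}$ and has length at most $\|s_k\|/r$, which tends to zero by Lemma 2. Since $F'$ is uniformly continuous on bounded sets, $\omega_k\to0$.

The vector $J_{k+1}d_k+F(x_k)=(J_{k+1}-B_k)d_k$ has norm $\delta_k\|d_k\|$. Therefore

$$m\|d_k\|\le f_k+\delta_k\|d_k\|. \tag{6}$$

Also, $F(x_k+td_k)$ differs from $F(x_k)+tJ_{k+1}d_k$ by at most $\omega_kt\|d_k\|$ for $0\le t\le t_k$. Therefore

$$\|F(x_k+td_k)\|\le(1-t)f_k+(\delta_k+\omega_k)\,t\|d_k\|\qquad(0\le t\le t_k). \tag{7}$$

The next lemma is the main step.

**Lemma 3.** *Under Assumption 1, the iterates of Algorithm 1 satisfy $\sum_k\|s_k\|<\infty$ and $\sum_k\delta_k^2<\infty$.*

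**Proof.** Multiply (6) by $\alpha_k$ and add (7) with $t=\alpha_k$. The terms $\alpha_kf_k$ cancel, leaving

$$m\|s_k\|\le f_k-f_{k+1}+(2\delta_k+\omega_k)\|s_k\|. \tag{8}$$

By Lemma 2, we can fix $p$ so large that $\omega_k\le m/4$ for $k\ge p$ and

$$\tau:=\Big(\sum_{k\ge p}\|s_k\|^2\Big)^{1/2}\le\frac{\kappa m}{8L}.$$

For $q>p$, let $\ell_q=\sum_{k=p}^{q-1}\|s_k\|$. Lemma 1 and Assumption 1(ii) give

$$\Big(\sum_{k=p}^{q-1}\delta_k^2\Big)^{1/2}\le\frac{a_p+L\ell_q}{\kappa}. \tag{9}$$

Sum (8) over $p\le k<q$, and apply the Cauchy–Schwarz inequality and (9) to $\sum\delta_k\|s_k\|$:

$$m\ell_q\le f_p+\frac{2\tau}{\kappa}(a_p+L\ell_q)+\frac m4\ell_q\le f_p+\frac{2\tau a_p}{\kappa}+\frac m2\ell_q.$$

Thus $\ell_q$ is bounded independently of $q$. By (9), so is $\sum_{k=p}^{q-1}\delta_k^2$. □

**Theorem 1.** *Let Assumption 1 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 (so that $B_0\in V$). Then $\{x_k\}$ converges q-superlinearly to a solution $x^*$ of (1). For all sufficiently large $k$, test (4) holds and $\alpha_k=1$.*

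**Proof.** By Lemma 3, $x_k$ converges to a point $x^*\in\Omega$ and $\delta_k\to0$. So (6) gives $\|d_k\|\le2f_k/m$ for large $k$. Put $\sigma=\max\{\sigma_1,\sigma_2\}$ and

$$\varepsilon_k=\frac2m\Big(\delta_k+\omega_k+\frac{\sigma\|s_k\|}{r}\Big),$$

so that $\varepsilon_k\to0$. From (7) and $\|t_kd_k\|\le\|s_k\|/r$ we obtain, for large $k$,

$$\|F(x_k+t_kd_k)\|+\sigma\|t_kd_k\|^2\le(1-t_k+t_k\varepsilon_k)f_k. \tag{10}$$

Once $\varepsilon_k\le\rho$, this shows that $t_k$ passes test (5). It cannot then be a rejected step length, so $\alpha_k=t_k=1$. Now (10) reads

$$f_{k+1}+\sigma\|d_k\|^2\le\varepsilon_kf_k.$$

Hence (4) holds, $f_{k+1}/f_k\to0$, and $F(x^*)=0$.

Since $F'(x^*)$ is nonsingular, there are $c,C>0$ with $c\|x_k-x^*\|\le f_k\le C\|x_k-x^*\|$ for large $k$. Therefore $\|x_{k+1}-x^*\|\le(C/c)\,\varepsilon_k\|x_k-x^*\|$ for large $k$. □

It remains to consider uniqueness, which does not depend on the algorithm. We use Hadamard's classical covering argument.

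**Theorem 2.** *Under Assumption 1, each connected component of $\Omega$ contains exactly one solution of (1). In particular, if $\Omega$ is connected, then $x^*$ is the only solution of (1) in $\mathbb R^n$.*

**Proof.** We have $\Omega=F^{-1}(D)$, where $D$ is the closed ball of radius $e^\eta f_0$ about the origin. By the inverse function theorem, $F:\Omega\to D$ is a local homeomorphism. Its image is nonempty, open and closed in $D$, so it is onto. A local homeomorphism from a compact Hausdorff space onto a Hausdorff space is a covering map [13, §4]. A covering of a simply connected, locally path-connected space maps each component homeomorphically onto that space [14, §1.3]. So each component of $\Omega$ contains exactly one preimage of $0$. Finally, every solution of (1) lies in $\Omega$. □

**Remark 2.** The proof of Theorem 1 also covers the secant updates, provided that Assumption 1(ii) holds on the convex hull of $\Omega$. Redefine $J_{k+1}=\int_0^1F'(x_k+ts_k)\,dt\in V$. Then (2) is Schubert's update, and it is Broyden's when $V=\mathbb R^{n\times n}$ and the factors $\theta_k^i$ do not depend on $i$. Lemma 1 uses only $J_k\in V$. For $k\ge1$ we have $\|J_{k+1}-J_k\|_F\le L(\|s_k\|+\|s_{k-1}\|)/2$, which adds the constant $L\|s_{p-1}\|/2$ to $a_p$ in (9). Since $J_k-F'(x_k)\to0$, we still have $\omega_k\to0$, and (6) holds for large $k$ with $m/2$ in place of $m$. The rest is unchanged.

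## 4. Two Counterexamples

This section justifies the two corrections mentioned in the Introduction.

**Example 1** (Assumption 1 does not imply uniqueness in $\Omega$). Let $n=1$ and $F(x)=x^2-1$. Choose $x_0$ with $0<e^\eta|x_0^2-1|<1$. Then $\Omega$ consists of two compact intervals that avoid $0$, so Assumption 1 holds. Both solutions $\pm1$ lie in $\Omega$.

**Example 2** (the rate can be linear if $B_0\notin V$). Let $F(x)=x$ on $\mathbb R^2$, so that Assumption 1 holds, and let $V$ be the diagonal matrices. Use the basic update, with the values $\rho=0.9$ and $\sigma_1=10^{-3}$ from [3]. Set

$$x_0=\begin{pmatrix}2\\-1\end{pmatrix},\qquad B_0=\frac1{25}\begin{pmatrix}28&-6\\6&13\end{pmatrix},\qquad R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

The matrix $B_0$ is nonsingular, and $d_0=(-5/4,\,5/2)^T$. A unit step gives

$$x_1=\tfrac34Rx_0,\qquad B_1=B_0+\operatorname{diag}\big(-\tfrac35,\tfrac35\big)=RB_0R^T.$$

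When both coordinates of $s_k$ are nonzero, the update adds to $B_k$ the unique diagonal matrix $\Delta$ with $\Delta s_k=(I-B_k)s_k$. Conjugation by $R$ preserves diagonal matrices, so the unit-step iteration commutes with the map $(x,B)\mapsto(\tfrac34Rx,\,RBR^T)$. It therefore produces

$$x_k=(\tfrac34)^kR^kx_0,\qquad B_k=R^kB_0(R^T)^k,\qquad \|d_k\|=\tfrac54\|x_k\|.$$

Each of these steps passes (4), because $\|x_k\|\le\sqrt5$ and $\tfrac34+10^{-3}\cdot\tfrac{25}{16}\sqrt5<0.9$. So this is the sequence generated by the algorithm, and $\|x_{k+1}\|/\|x_k\|=3/4$ for every $k$.

## 5. Conclusions

We have reproved the global and q-superlinear convergence of the sparse direct Broyden method, including the eventual acceptance of unit steps, under Assumption 1 and for a nonsingular initial matrix with the sparsity pattern. Inequality (8) and the standard error estimate (3) turn square-summable steps into summable ones. The remaining convergence assertions all follow from inequality (10).
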